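# LOPSIDED CONVERGENCE OF NONCONCAVE GAMES: A MINIMUM-CUT THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far concavity can be replaced by an absence of holes (homology over a fixed field) in games with finite-dimensional compact convex strategy sets. Let $\kappa_a$ be the least total strategy dimension of a set of players that meets every cycle of influence through player $a$. A game with continuous rewards has a pure Nash equilibrium if the best-reply sets of each player $a$ have no holes of degree less than $\kappa_a$, and none of these conditions can be dropped. The assertion of Jofré and Wets that multi-hypo convergence of the rewards implies lopsided convergence of the Nikaido-Isoda bifunctions is false in general. For continuous approximating games, and limit rewards lower semicontinuous in the rivals' strategies, it becomes true when small holes in the upper level sets are excluded in those same degrees. Again, no degree can be dropped. For continuous limit games with full-dimensional strategy sets the exact requirement is weaker: every cycle must contain a player for whom small holes are excluded in all degrees below that player's dimension.

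**Keywords:** lopsided convergence, multi-hypo convergence, Nash equilibrium, set-valued fixed points, graphical games, minimum cuts.

**AMS Classification:** 91A10, 91A43, 49J53, 55M20

## 1 Existence and approximation without concavity

Jofré and Wets [8] study equilibrium problems through the maxinf-points of bifunctions. For a game with players $a\in\mathcal A$, strategy sets $C_a$ and rewards $r_a$, they use the Nikaido-Isoda bifunction
$$N(x,y)=\sum_{a\in\mathcal A}\big(r_a(x)-r_a(y_a,x_{-a})\big),\qquad x,y\in C=\prod_a C_a .$$
They obtain the existence of Nash equilibria under concavity [8, Theorem 7.1]. They also assert, with no concavity assumption, that the multi-hypo convergence of Gürkan and Pang [7] implies lopsided convergence of these bifunctions [8, Theorem 7.7]. Numbering refers throughout to the 2011 report.

The two statements are closely tied. Multi-hypo convergence lets each player recover the limit reward once the rivals' sequences have been chosen. Lopsided convergence asks that all players do so along the same sequence. Finding that sequence is a fixed point problem, and it may have no solution. So both statements need some substitute for concavity, and our aim is to find out how little is enough.

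The answer depends on who influences whom. Draw an arc $b\to a$ when $r_a$ may depend on $x_b\in\mathbb R^{d_b}$, and let
$$\kappa_a=\min\Big\{\sum_{b\in S}d_b \;\Big|\; S\subset\mathcal A\text{ meets every directed cycle through }a\Big\}.\tag{1}$$
For continuous games, the holes that must be excluded from the best-reply sets of $a$ to guarantee an equilibrium are exactly those of degrees $0,\dots,\kappa_a-1$. A local version of this condition is exactly what repairs the convergence theorem, provided the limit rewards are lower semicontinuous (lsc) in the rivals' strategies.

Two choices of $S$ in (1) correspond to classical situations. The choice $S=\{a\}$ leads to acyclic best replies, the setting of Eilenberg and Montgomery [4], which includes Debreu's contractible ones [3]. Taking for $S$ the players that $a$ observes leads to the familiar balance between the dimension of the domain of a mapping and the connectivity of its values, cf. [6, 10, 15]. What is new, to our knowledge, is that *any* cut will do, that different players may use unrelated cuts, and that the resulting criterion is exact on every network. Other work on the convergence of games, under different hypotheses, includes [2, 5, 14].

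Our main tool is the Hopf trace formula, applied to a chain map assembled along the arcs of the network. Any cell that contributes to the trace carries a circulation, and this bounds its dimension in the variables of $a$ by $\kappa_a$.

In §2 we set up the framework and give the counterexample. The fixed point argument occupies §3. It is applied to existence in §4, to lopsided convergence in §5, and to continuous limit games in §6.

## 2 Games on a network

We write $|\cdot|$ for the maximum norm, $\mathbb B(p,\eta)$ for its closed balls, which are cubes, and $\|\cdot\|$ for the Euclidean norm.

### 2.1 Networks

A *network* is a directed graph on a finite set $\mathcal A$, with an integer $d_a\ge1$ attached to each node. Let $I(a)=\{b\mid b\to a\}$. Cycles are directed and simple. Loops count as cycles, but they are allowed only in §3 and in the proof of Lemma 6.1. By the max-flow min-cut theorem with node capacities,

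> $\kappa_a$ is the largest number of cycles through $a$, repetitions allowed, such that every node $b$, including $a$, lies on at most $d_b$ of them.

On the complete network, $\kappa_a=\min\{d_a,\sum_{b\ne a}d_b\}$. On a directed ring, $\kappa_a=\min_b d_b$.

A *game on the network*, or graphical game [9], is $\mathcal G=\{(C_a,r_a)\mid a\in\mathcal A\}$, where $C_a\subset\mathbb R^{d_a}$ is nonempty, compact and convex, and $r_a:C\to\mathbb R$ depends only on $x_a$ and $x_{I(a)}$. We also write $r_a(x_a,x_{I(a)})$. The game is *continuous* if all the $r_a$ are. Equilibria are always in pure strategies.

### 2.2 Two notions of convergence

Games $\mathcal G^\nu$ *multi-hypo converge* to $\mathcal G$ [8, Definition 7.6] if $C_a^\nu\to C_a$ and, for every $a$ and every $(x^\nu\in C^\nu)\to x$,

- **(h1)** $\limsup_\nu r_a^\nu(x^\nu)\le r_a(x)$;
- **(h2)** for all $y_a\in C_a$ there is $(y_a^\nu\in C_a^\nu)\to y_a$ with $r_a^\nu(y_a^\nu,x_{-a}^\nu)\to r_a(y_a,x_{-a})$.

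These properties pass to subsequences, because $C^\nu\to C$ allows us to fill in missing terms. When $C^\nu\to C$, *lop-convergence* of $N^\nu$ to $N$ [8, Definition 3.1] means

- **(l1)** for all $y\in C$ and $(x^\nu\in C^\nu)\to x$, there is $(y^\nu\in C^\nu)\to y$ with $\limsup_\nu N^\nu(x^\nu,y^\nu)\le N(x,y)$;
- **(l2)** for all $x\in C$ there is $(x^\nu\in C^\nu)\to x$ with $\liminf_\nu N^\nu(x^\nu,y^\nu)\ge N(x,y)$ whenever $(y^\nu\in C^\nu)\to y$.

The sets $C^\nu$ are uniformly bounded [13, Corollary 4.12], so lop-convergence is automatically tight.

Call $\bar x\in C$ *recoverable* if there is $(x^\nu\in C^\nu)\to\bar x$ with $r_a^\nu(x^\nu)\to r_a(\bar x)$ for all $a$. By (h1) and a diagonal argument, this is equivalent to the following: for every $\varepsilon>0$ and all large $\nu$,
$$\exists\,x\in C^\nu\cap\mathbb B(\bar x,\varepsilon)\ \text{ such that }\ r_a^\nu(x)\ge r_a(\bar x)-\varepsilon\ \text{ for all }a.\tag{2}$$

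**2.1 Proposition** (simultaneous recovery). *Suppose the $\mathcal G^\nu$ multi-hypo converge to $\mathcal G$. Then the $N^\nu$ lop-converge to $N$ if and only if every point of $C$ is recoverable.*

**Proof.** Condition (l1) follows from (h1) and (h2). If $x^\nu$ recovers $x$, then (l2) follows by applying (h1) to $(y_a^\nu,x_{-a}^\nu)$.

Conversely, take $x^\nu\to x$ as in (l2), and $y^\nu\to x$ as in (h2). Since $N(x,x)=0$, we get $\liminf_\nu\sum_a r_a^\nu(x^\nu)\ge\sum_a r_a(x)$. Together with (h1), this forces $r_a^\nu(x^\nu)\to r_a(x)$ for each $a$. $\square$

**2.2 Example** (multi-hypo convergence without lop-convergence). *On $[0,1]^2$, the rewards*
$$r_1^\nu(x)=-\sin^2\nu(x_1-x_2),\qquad r_2^\nu(x)=-\cos^2\nu(x_1-x_2)$$
*multi-hypo converge to $r_1=r_2=0$, but no point is recoverable.*

**Detail.** The rewards are nonpositive. For $\nu\ge4$, either player can reach $0$ by a move of length at most $\pi/\nu$. This gives (h1) and (h2). However, $r_1^\nu+r_2^\nu\equiv-1$. Thus $\inf_yN^\nu(x,y)=-1$ for every $x$, whereas $N\equiv0$. $\square$

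This contradicts [8, Theorem 7.7], whose proof takes simultaneous recovery for granted when it verifies (l2). The conclusion in [7] that cluster points of equilibria are equilibria is not affected, since it follows directly from (h1) and (h2).

### 2.3 Holes

Fix a field of coefficients, the same for all players. For $j\ge0$, an inclusion $V\subset U$ is *$j$-trivial* if every reduced singular $j$-cycle in $V$ bounds in $U$.

**2.3 Definition** (holes). *A nonempty compact set $K\subset\mathbb R^d$ has no $j$-holes if every neighborhood $U$ of $K$ contains a neighborhood $V$ of $K$ such that $V\subset U$ is $j$-trivial.*

This is the vanishing of reduced Čech homology in degree $j$. For $j=0$, it says that $K$ is connected.

For a sequence of games, we use a variant of Michael's equi-local connectedness [10]. Put
$$L_a^\nu(z,p,\eta,\alpha)=\{y\in C_a^\nu\cap\mathbb B(p,\eta)\mid r_a^\nu(y,z)>\alpha\}.$$

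**2.4 Definition** (small holes). *Player $a$ has no small $j$-holes along $\{\mathcal G^\nu\}$ if for every $\varepsilon>0$ there is $\eta\in(0,\varepsilon]$ such that, for all large $\nu$, the inclusion*
$$L_a^\nu(z,p,\eta,\alpha)\subset L_a^\nu(z,p,\varepsilon,\alpha-\varepsilon)$$
*is $j$-trivial for all $z\in C^\nu_{I(a)}$, $p\in\mathbb R^{d_a}$ and $\alpha\in\mathbb R$. We then call $\eta$ a $j$-radius for $\varepsilon$.*

A player whose rewards are quasiconcave in that player's own strategy has no small holes of any degree.

A *pattern* is a family $J=(J_a,\ a\in\mathcal A)$ of sets of nonnegative integers, listing the degrees in which holes are excluded. A continuous game *obeys* $J$ if, for all $a$ and $j\in J_a$, the best-reply sets of $a$ have no $j$-holes. A sequence of games *locally obeys* $J$ if, for all $a$ and $j\in J_a$, player $a$ has no small $j$-holes. The *cut condition* is
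$$J_a\supset\{0,\dots,\kappa_a-1\}\quad\text{for all }a\in\mathcal A.\tag{3}$$

## 3 Set-valued fixed points

We need two standard facts, cf. [11, §§13, 22].

- *Acyclic carriers.* Suppose that to each cell or singular simplex of one complex is assigned a nonempty acyclic subcomplex of another, monotonically with respect to faces. Then there is an augmentation-preserving chain map that sends each of them into its assigned subcomplex.
- *Hopf trace formula.* An augmentation-preserving chain map $\Phi$ from a finite acyclic complex to itself satisfies $\sum_j(-1)^j\operatorname{tr}\Phi_j=1$.

Chain approximation of set-valued mappings is classical [1, 6], and towers of mappings like those below appear in [15]. The step specific to networks is the third one in the proof.

**3.1 Lemma** (towers of mappings). *Consider a network, possibly with loops, cubes $Q_a\subset\mathbb R^{d_a}$, and mappings $U_a^0,\dots,U_a^{\kappa_a}:Q_{I(a)}\rightrightarrows Q_a$ with $U_a^0$ nonempty-valued. Suppose there is $\lambda>0$ such that, for all $a$, all $z\in Q_{I(a)}$ and all $j<\kappa_a$, the inclusion*
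$$\bigcup_{|z'-z|\le\lambda}U_a^j(z')\ \subset\ U_a^{j+1}(z)\tag{4}$$
*holds and is $j$-trivial. Then there is $x\in Q=\prod_aQ_a$ with $(x_{I(a)},x_a)\in\operatorname{cl}\operatorname{gph}U_a^{\kappa_a}$ for all $a$.*

**Proof.** Fix $h\in(0,\lambda]$ and subdivide each $Q_a$ into a cubical grid of mesh at most $h$. Products carry the product grids, and an empty product is a point. Write $\mathcal C(\cdot)$ for cellular chains, so that the chain complex of a product is the tensor product of those of its factors.

*Step 1: one chain map for each node.* Choose a point $z_\tau$ in each cell $\tau$ of $Q_{I(a)}$. For cells of dimension $j\le\kappa_a$, we define singular $j$-chains $\psi(\tau)$ in $U_a^j(z_\tau)$ with $\partial\psi=\psi\partial$. For a vertex, take any point of $U_a^0(z_\tau)$. If $\dim\tau=j+1\le\kappa_a$, then $\psi(\partial\tau)$ is a reduced $j$-cycle in the left side of (4) with $z=z_\tau$. It therefore bounds a chain $\psi(\tau)$ in the right side.

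Apply to all these chains one iterate of barycentric subdivision, high enough that every simplex involved has an image of diameter at most $h$. Then apply a chain map from the singular chains of $Q_a$ to $\mathcal C(Q_a)$, carried by the smallest grid box containing the image of the simplex. The result is an augmentation-preserving chain map $\varphi_a$, defined in degrees up to $\kappa_a$. Since (4) gives $U_a^j\subset U_a^{\kappa_a}$,
$$\dim\tau\le\kappa_a\ \Longrightarrow\ \text{every cell occurring in }\varphi_a(\tau)\text{ lies within }2h\text{ of }U_a^{\kappa_a}(z_\tau).\tag{5}$$
Because $\mathcal C(Q_a)$ is acyclic, $\varphi_a$ extends to a chain map $\mathcal C(Q_{I(a)})\to\mathcal C(Q_a)$. We have no control over the extension in degrees above $\kappa_a$.

*Step 2: assembly.* For each $b$, let
$$\Delta_b:\mathcal C(Q_b)\to\bigotimes_{a:\,b\to a}\mathcal C(Q_b)$$
be an augmentation-preserving chain map carried by $\sigma\mapsto\sigma\times\dots\times\sigma$. If no arc leaves $b$, this is the augmentation. The target of $\bigotimes_b\Delta_b$ has one factor for each arc. Let $P$ be the chain isomorphism that regroups these factors according to the heads of the arcs, with the usual signs. Then
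$$\Phi=\Big(\bigotimes_a\varphi_a\Big)\circ P\circ\Big(\bigotimes_b\Delta_b\Big)$$
is an augmentation-preserving chain map from $\mathcal C(Q)$ to itself. By the trace formula, some cell $\sigma=\prod_a\sigma_a$ occurs in $\Phi(\sigma)$ with a nonzero coefficient.

*Step 3: the circulation.* Expanding $\Phi(\sigma)$, we find faces $\tau_{ba}$ of $\sigma_b$, one for each arc $b\to a$, such that
$$\prod_{a:\,b\to a}\tau_{ba}\ \text{ occurs in }\Delta_b(\sigma_b),\qquad \sigma_a\ \text{ occurs in }\varphi_a(\tau_a),\quad\text{where }\tau_a=\prod_{b\in I(a)}\tau_{ba}.$$
Put $f_{ba}=\dim\tau_{ba}$. Chain maps preserve degree, so at every node
$$\sum_{b:\,b\to a}f_{ba}=\dim\sigma_a=\sum_{c:\,a\to c}f_{ac}.$$
Thus $f$ is a nonnegative integer circulation, and it decomposes into cycles. Each node $b$ lies on exactly $\dim\sigma_b\le d_b$ of them. Keeping only the cycles through $a$, we conclude that
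$$\dim\tau_a=\dim\sigma_a\le\kappa_a .$$

So (5) applies to $\tau_a$, for every $a$. Take any $x\in\sigma$. Both $x_{I(a)}$ and $z_{\tau_a}$ lie in $\prod_{b\in I(a)}\sigma_b$, so they are within $h$ of each other. Hence $(x_{I(a)},x_a)$ is within $2h$ of $\operatorname{gph}U_a^{\kappa_a}$ for all $a$. Let $h\searrow0$ and take a cluster point. $\square$

**3.2 Theorem** (fixed points on a network). *Consider a network, possibly with loops, and nonempty compact convex sets $C_a\subset\mathbb R^{d_a}$. Let $S_a:C_{I(a)}\rightrightarrows C_a$ have closed graph and nonempty values with no $j$-holes for $j<\kappa_a$. Then there is $x\in C$ with $x_a\in S_a(x_{I(a)})$ for all $a$.*

**Proof.** Choose cubes $Q_a\supset C_a+\mathbb B(0,1)$. Extend $S_a$ to $Q_{I(a)}$ by composing it with the Euclidean projection on $C_{I(a)}$. For $\varepsilon\in(0,1]$, let $S_a^\varepsilon(z)$ be the set of $y$ such that $(z,y)$ is at distance less than $\varepsilon$ from $\operatorname{gph}S_a$.

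We claim that, given $\varepsilon$ and $j<\kappa_a$, there is $\eta\in(0,\varepsilon/2]$ such that $S_a^{2\eta}(z)\subset S_a^\varepsilon(z)$ is $j$-trivial for all $z$. Otherwise this fails along sequences $\eta_k\searrow0$ and $z_k\to z$. Let $U$ be the open $\varepsilon$-neighborhood of $S_a(z)$, and take $V$ as in Definition 2.3. Since the graph is compact, for large $k$ we have
$$S_a^{2\eta_k}(z_k)\subset V\subset U\subset S_a^\varepsilon(z_k),$$
a contradiction.

Starting from $\varepsilon_{a,\kappa_a}=\varepsilon$, use the claim in degree $j$ to obtain $\varepsilon_{a,j}$ from $\varepsilon_{a,j+1}$. The mappings $U_a^j=S_a^{\varepsilon_{a,j}}$ satisfy (4) with $\lambda=\min_a\varepsilon_{a,0}$. Lemma 3.1 gives $x\in Q$ with each $(x_{I(a)},x_a)$ within $\varepsilon$ of $\operatorname{gph}S_a$. A cluster point as $\varepsilon\searrow0$ is a fixed point of the extended mappings. It lies in $C$, where they agree with the original ones. $\square$

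For one node with a loop, this is the Eilenberg-Montgomery theorem on a compact convex set.

## 4 Existence of Nash equilibrium points

**4.1 Theorem** (exact condition for existence). *Fix a network and a pattern $J$. Every continuous game on the network that obeys $J$ has a Nash equilibrium if and only if the cut condition (3) holds. When (3) fails, there is a counterexample with quadratic rewards in which all players but one are concave.*

**Proof.** If (3) holds, apply Theorem 3.2 to the best-reply mappings.

Suppose instead that $j<\kappa_a$ and $j\notin J_a$. Choose $m=j+1$ cycles through $a$ such that each $b$ lies on at most $d_b$ of them. To each chosen cycle through $b$, allocate its own coordinate of $x_b$. Let $x_b'$ be the vector of allocated coordinates. Let $p_b$ be the vector that lists, for each of these cycles, the coordinate allocated to it at the predecessor of $b$. Thus $p_b$ is a function of $x_{I(b)}$.

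Give every $b\ne a$ the strategy set $[-1,1]^{d_b}$, and let $C_a=\{x_a\in[-1,1]^{d_a}\mid\|x_a'\|\le1\}$. Players on none of the cycles receive $0$. For the others, set
$$r_a(x)=\|x_a'-p_a\|^2,\qquad r_b(x)=-\|x_b'-p_b\|^2\quad(b\ne a).$$
All best-reply sets are convex, except that of $a$ when $p_a=0$. That one is the product of the sphere $S^j$ and a cube, and has holes only in degree $j$. So the game obeys $J$.

At an equilibrium, $x_b'=p_b$ for all $b\ne a$. Following the cycles gives $p_a=x_a'$. Player $a$ then receives $0$, and any change of $x_a'$ is an improvement. Hence there is no equilibrium. $\square$

**4.2 Example** (connected best replies). *Suppose the players are divided into groups, each containing a gate, a player with a one-dimensional strategy. Suppose that, for each group, every cycle within the group passes through its gate, and either all arcs entering the group end at the gate or all arcs leaving it start there. Then every continuous game on this network with connected best-reply sets has a Nash equilibrium.*

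**Detail.** Every cycle through $a$ meets the gate of the group of $a$, so $\kappa_a\le1$. The number of groups and the dimensions of the other players are unrestricted. $\square$

Theorem 4.1 also extends the conclusion of [8, Corollary 7.5] to nonconcave games. If (3) holds and continuous games obeying $J$ multi-hypo converge to $\mathcal G$, then they all have equilibria. By (h1) and (h2), every cluster point of these is an equilibrium of $\mathcal G$.

## 5 Lopsided convergence of Nikaido-Isoda bifunctions

**5.1 Theorem** (exact condition for lop-convergence). *Fix a network and a pattern $J$. The cut condition (3) is necessary and sufficient for the following assertion.*

*Whenever a sequence of continuous games on the network locally obeys $J$ and multi-hypo converges to a game in which every $r_a(x_a,\cdot)$ is lsc, the $N^\nu$ lop-converge to $N$.*

*When (3) fails, there is a counterexample with fixed cubes as strategy sets in which all players but one are quasiconcave.*

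**Proof.** *Sufficiency.* By Proposition 2.1, it is enough to recover a given $\bar x\in C$. Fix $\varepsilon>0$. By lower semicontinuity, there is $\rho\in(0,\varepsilon]$ such that, for all $a$,
$$r_a(\bar x_a,x_{-a})>r_a(\bar x)-\varepsilon\quad\text{when }x_{-a}\in C_{-a}\cap\mathbb B(\bar x_{-a},\rho).\tag{6}$$
Put $Q_a=\mathbb B(\bar x_a,\rho)$ and $W_a^\nu=C_a^\nu\cap Q_a$, which is nonempty for large $\nu$. For each $a$, suppressed from the notation, set $\eta_{\kappa_a}=\rho$ and let $\eta_j$ be a $j$-radius for $\eta_{j+1}$. Put
$$\alpha_j=r_a(\bar x)-(2j+1)\varepsilon.\tag{7}$$

For all large $\nu$, the set $L_a^\nu(z,\bar x_a,\eta_0,\alpha_0)$ is nonempty for every $z\in W_{I(a)}^\nu$. Otherwise, complete the offending points $z^\nu$ to points of $W^\nu$ and pass to a convergent subsequence. Then (h2) with $y_a=\bar x_a$ contradicts (6).

Fix a large $\nu$. Let $\pi$ be the Euclidean projection on $W_{I(a)}^\nu$, and define
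$$U_a^j(z)=L_a^\nu(\pi z,\bar x_a,\eta_j,\alpha_j),\qquad z\in Q_{I(a)}.$$
By uniform continuity of the rewards of $\mathcal G^\nu$, there is $\lambda>0$ such that
$$\bigcup_{|z'-z|\le\lambda}U_a^j(z')\ \subset\ L_a^\nu(\pi z,\bar x_a,\eta_j,\alpha_j-\varepsilon)\ \subset\ U_a^{j+1}(z).$$
The second inclusion is $j$-trivial, since $\eta_j$ is a $j$-radius for $\eta_{j+1}\le\varepsilon$.

Let $x$ be given by Lemma 3.1. Each $x_a$ lies in the closed set $W_a^\nu$, so $\pi x_{I(a)}=x_{I(a)}$. By continuity, $r_a^\nu(x)\ge r_a(\bar x)-(2\kappa_a+1)\varepsilon$ for all $a$. As $\varepsilon$ is arbitrary, (2) follows.

*Necessity.* Let $j<\kappa_a$ and $j\notin J_a$. Use the cycles and the vectors $x_b',p_b$ from the proof of Theorem 4.1. All strategy sets are now $[-1,1]^{d_b}$, and players off the cycles again receive $0$. With $c$ denoting coordinatewise truncation to $[-1,1]$, set
$$r_b^\nu(x)=\max\big\{-1,\,-\|\nu x_b'-c(\nu p_b)\|\big\}\qquad(b\ne a),$$
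$$r_a^\nu(x)=\max\Big\{-1,\ \min\big\{0,\ \|\nu x_a'-c(\nu p_a)\|-1,\ 1-\|\nu x_a'\|\big\}\Big\}.$$

For every player $b$ on the cycles, including $a$, the reward lies in $[-1,0]$ and equals $-1$ when $|x_b'|\ge2/\nu$. Whatever the rivals do, it equals $0$ at some $x_b'$ with $|x_b'|\le1/\nu$. Hence the games multi-hypo converge, and the limit reward of $b$ is $0$ if $x_b'=0$ and $-1$ otherwise. This does not depend on the rivals, so it is lsc in their strategies.

The players $b\ne a$ are quasiconcave. For $\alpha\notin[-1,0)$, the strict upper level sets of $a$ are empty or the whole cube. For $\alpha\in[-1,0)$ and $\nu\ge2$, they are products of a cube with $\nu^{-1}E$, where
$$E=\{y\in\mathbb R^{j+1}\mid\|y\|<1-\alpha,\ \|y-c(\nu p_a)\|>1+\alpha\}.$$
Being an open ball minus a closed ball, $E$ is empty, contractible or homotopy equivalent to $S^j$. Suppose $4/\nu<\varepsilon/2$ and the level set meets $\mathbb B(p,\varepsilon/2)$. Then its intersection with $\mathbb B(p,\varepsilon)$ is the product of all of $\nu^{-1}E$ with a box. So $\varepsilon/2$ is an $i$-radius for $\varepsilon$ for every $i\ne j$, and the sequence locally obeys $J$.

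Finally, suppose $x^\nu$ recovers the origin, so that all rewards tend to $0$. The reward of $a$ gives $\|\nu (x_a^\nu)'\|\le1+o(1)$. The rewards of the other players, taken in order along each cycle, then give $c(\nu p_a^\nu)=\nu (x_a^\nu)'+o(1)$. But this makes $r_a^\nu(x^\nu)\to-1$. The origin is therefore not recoverable. $\square$

**5.2 Corollary** (approximate equilibria). *Suppose (3) holds, and the games $\mathcal G^\nu$, $\mathcal G$ are as in the assertion of Theorem 5.1. Then every Nash equilibrium $\bar x$ of $\mathcal G$ is the limit of points $x^\nu\in C^\nu$ with $\inf_yN^\nu(x^\nu,y)\to0$.*

**Proof.** Take $x^\nu\to\bar x$ as in (l2), and let $y^\nu$ minimize $N^\nu(x^\nu,\cdot)$. The minimum is at most $N^\nu(x^\nu,x^\nu)=0$. The $y^\nu$ are bounded, and along any subsequence with $y^\nu\to y$ the lower limit of the minimum is at least $N(\bar x,y)\ge0$. $\square$

**5.3 Remark** (the semicontinuity assumption). Lower semicontinuity in the rivals' strategies, which also appears in [8, Proposition 7.2], cannot be omitted even when all players are quasiconcave. On $[-1,1]^2$, take
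$$r_1^\nu=-\min\{1,\nu^2|x_1-x_2|\},\qquad r_2^\nu=-\min\{1,\nu^2|x_2-c(x_1+1/\nu)|\}.$$
Both limit rewards are $0$ on the diagonal and $-1$ off it. Recovering the origin would require both $x_2^\nu-x_1^\nu=o(\nu^{-2})$ and $x_2^\nu-x_1^\nu=\nu^{-1}+o(\nu^{-2})$.

## 6 Continuous limit games

The counterexample in Theorem 5.1 has a discontinuous limit. If the limit is required to be continuous, with full-dimensional strategy sets, the threshold changes. Call player $a$ *full* if $J_a\supset\{0,\dots,d_a-1\}$.

**6.1 Lemma** (continuous convergence for full players). *Suppose a sequence of continuous games locally obeys $J$ and multi-hypo converges to a continuous game. If $a$ is full and $(x^\nu\in C^\nu)\to\bar x$ with $\bar x_a\in\operatorname{int}C_a$, then $r_a^\nu(x^\nu)\to r_a(\bar x)$.*

**Proof.** Fix $\varepsilon>0$. Choose $\rho\in(0,\varepsilon]$ such that $\mathbb B(\bar x_a,3\rho)\subset\operatorname{int}C_a$ and $r_a(\cdot,\bar x_{-a})>r_a(\bar x)-\varepsilon$ on $Q=\mathbb B(\bar x_a,2\rho)$. Set $\eta_{d_a}=\rho$, let $\eta_j$ be a $j$-radius for $\eta_{j+1}$, and define $\alpha_j$ by (7).

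For large $\nu$ we have $|x_a^\nu-\bar x_a|\le\rho$ and, by [13, Proposition 4.15], $\mathbb B(\bar x_a,3\rho)\subset C_a^\nu$. Abbreviate $L(p,\eta,\alpha)=L_a^\nu(x^\nu_{I(a)},p,\eta,\alpha)$. Applying (h2) at the points of a finite $\eta_0/2$-net of $Q$ shows that, for large $\nu$, $L(p,\eta_0,\alpha_0)\neq\emptyset$ for all $p\in Q$.

Fix such a $\nu$ and define $U^j:Q\rightrightarrows Q$ by
$$U^j(p)=x_a^\nu+p-L(p,\eta_j,\alpha_j).$$
Since $\mathbb B(p,\eta_j)\subset C_a^\nu$ and $r_a^\nu$ is uniformly continuous, there is $\lambda>0$ such that
$$L(p',\eta_j,\alpha_j)+p-p'\subset L(p,\eta_j,\alpha_j-\varepsilon)\quad\text{when }|p'-p|\le\lambda.$$
The set on the right is included $j$-trivially in $L(p,\eta_{j+1},\alpha_{j+1})$, so (4) holds.

Apply Lemma 3.1 to the network consisting of one node with a loop, for which $\kappa=d_a$. We obtain $p_k\to p$ and $y_k\in L(p_k,\rho,\alpha_{d_a})$ with $x_a^\nu+p_k-y_k\to p$. Thus $y_k\to x_a^\nu$, and
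$$r_a^\nu(x^\nu)\ge r_a(\bar x)-(2d_a+1)\varepsilon .$$
Together with (h1), this proves the assertion. $\square$

**6.2 Theorem** (exact condition for continuous limits). *Fix a network and a pattern $J$. The following are equivalent.*

(a) *Every cycle contains a full player.*

(b) *Whenever a sequence of continuous games on the network locally obeys $J$ and multi-hypo converges to a continuous game with $\operatorname{int}C\ne\emptyset$, the $N^\nu$ lop-converge to $N$.*

*When (a) fails, there is a counterexample on fixed cubes, with limit rewards zero, in which no point is recoverable.*

**Proof.** Assume (a), and let $\bar x\in\operatorname{int}C$. For full players set $x_a^\nu=\bar x_a$, which lies in $C_a^\nu$ for large $\nu$. The remaining players span no cycle, so they can be ordered with all arcs between them pointing forward. Choose their sequences $x_a^\nu\to\bar x_a$ in this order, by (h2). At the turn of $a$, the sequence $x_{I(a)}^\nu$ is already fixed, so $r_a^\nu(x^\nu)\to r_a(\bar x)$. For full players, the same follows from Lemma 6.1.

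Thus interior points are recoverable. By (2) and continuity of the limit rewards, so are all points of $C$. Proposition 2.1 gives (b).

Now suppose that a cycle $1\to2\to\dots\to\ell\to1$ contains no full player. Indices are read modulo $\ell$. For $a$ on the cycle, pick $j_a<d_a$ with $j_a\notin J_a$, and put $m_a=j_a+1$. Let $M=m_1\cdots m_\ell$ and $\mathbb T=\mathbb R/\mathbb Z$. We shall reward each of the players $2,\dots,\ell$ for recording the predecessor's strategy in at least one coordinate. The strategy of $\ell$ then narrows that of player $1$ to a short list, and player $1$ is rewarded for avoiding the list.

*Covers and arcs.* Let $\mathcal U_1$ be a finite open cover of $\mathbb T^{m_1}$ by sets of diameter less than $1/(4M)$. For $a=2,\dots,\ell$ in turn, assign to the members $U$ of $\mathcal U_{a-1}$ nonempty open arcs $A_U\subset\mathbb T$ with pairwise disjoint closures. Then choose a finite open cover $\mathcal U_a$ of $\mathbb T^{m_a}$ by sets whose diameter is less than the distance between any two of these arcs.

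Say that $V\in\mathcal U_a$ *points to* $U\in\mathcal U_{a-1}$ if some coordinate of some point of $V$ lies in $A_U$. Each $V$ points to at most $m_a$ sets. Following pointers from $V\in\mathcal U_\ell$, we therefore reach at most $m_2\cdots m_\ell$ members of $\mathcal U_1$. Their coordinate projections are covered by at most $M$ closed arcs, each of length $1/(2M)$. Let $A_V$ be a nonempty open arc that misses all of them.

*Rewards.* For each member $U$ of each cover, choose continuous functions $\beta_U,\gamma_U$ with values in $[0,1]$ that vanish off $U$ and $A_U$ respectively. Require $\max\gamma_U=1$ and $\max_{U\in\mathcal U_a}\beta_U\equiv1$. All strategy sets are unit cubes. Let $t_a\in\mathbb T^{m_a}$ consist of the first $m_a$ coordinates of $\nu x_a$, modulo $1$. Set
$$r_a^\nu(x)=-1+\max_{i\le m_a}\ \max_{U\in\mathcal U_{a-1}}\beta_U(t_{a-1})\,\gamma_U(t_a^i).$$
Players off the cycle receive $0$. The rewards are nonpositive, and each player can reach $0$ by a move of length at most $1/\nu$. So the games multi-hypo converge to the zero game.

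*Small holes.* Let $W=\prod_iW_i\subset C_a$ be a box with all sides at least $1/\nu$, and let $X$ be the part of a strict upper level set of $a$ that lies in $W$. At a level $\alpha\ge0$, $X$ is empty. At a level $\alpha<0$,
$$X=\{y\in W\mid y^i\in O_i\text{ for some }i\le m_a\},$$
where each $O_i$ is nonempty and relatively open in $W_i$. The homology of the pair $(W_i,O_i)$ is concentrated in degree $1$. By the Künneth formula, that of $(W,X)$ is concentrated in degree $m_a$. Hence the reduced homology of $X$ vanishes outside degree $j_a$.

If $\mathbb B(p,\varepsilon/2)$ meets $C_a$, then $C_a\cap\mathbb B(p,\varepsilon)$ is such a box as soon as $1/\nu\le\varepsilon/2$. So the sequence locally obeys $J$.

*No recovery.* Suppose all rewards on the cycle exceed $-1$ at some $x$. Then for each $a$ there is $U_a\in\mathcal U_a$ such that $t_a\in U_a$ and some coordinate of $t_{a+1}$ lies in $A_{U_a}$. For $a=2,\dots,\ell$, the set $U_a$ points to $U_{a-1}$, so $U_1$ is reached from $U_\ell$. Yet $t_1\in U_1$ has a coordinate in $A_{U_\ell}$, contrary to the choice of that arc. At every point, therefore, some reward equals $-1$, and no point is recoverable. $\square$

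Condition (a) says that the full players form a feedback vertex set. Such sets also play a role in guessing games and in counting fixed points of finite networks, cf. [12]. The cut condition implies (a), because a player $b$ of least dimension on a cycle has $\kappa_b=d_b$.

The converse fails. Take two players with planar strategies who observe each other, one of them quasiconcave. When the limit game is continuous and full-dimensional, lop-convergence requires no condition on the holes of the other player. For the wider class of limits in Theorem 5.1, that player's small holes must be excluded in both degrees $0$ and $1$.
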